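\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{coro}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\pathmechanism}{{\sc Pruning-Lifting $k$-Paths Mechanism}}
\newcommand{\calM}{{\cal M}}
\newcommand{\calE}{{\cal E}}
\newcommand{\calF}{{\cal F}}
\newcommand{\calH}{{\cal H}}
\newcommand{\vecb}{{\mathbf b}}
\newcommand{\vecc}{{\mathbf c}}
\newcommand{\vecw}{{\mathbf w}}
\newcommand{\vecz}{{\mathbf z}}

\title{\textbf{Frugal Mechanism Design via Potentials and Counting}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider buying $k$ edge-disjoint $s$-$t$ paths from selfish edge owners in a
directed graph that contains $k+1$ such paths. Chen, Elkind, Gravin and Petrov
proved that their pruning-lifting mechanism has frugality ratio at most
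$\alpha_{k+1}/k$ against the buyer-pessimal equilibrium benchmark and at most
$\alpha_{k+1}(k+1)/k$ against the buyer-optimal one, where $\alpha_{k+1}$ is an
eigenvalue determined by the graph. They also proved that no measurable truthful
mechanism has ratio below $\alpha_{k+1}/k$ against either benchmark.

We give a short, self-contained proof of this theorem. One shortest-path
potential yields an exact formula for the buyer-pessimal benchmark. The same
formula, applied to equilibrium bids in place of costs, bounds the buyer-optimal
benchmark. The lower bound follows by counting the outcomes of finitely many
auctions. It needs no measurability, and so holds for every deterministic
truthful mechanism that pays winners at least their bids and losers nothing.
\end{abstract}

\section{Introduction}

Suppose that a company needs $k$ edge-disjoint routes from $s$ to $t$, and that
every link of the network has its own owner, who alone knows the cost of
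providing it. The company collects bids, chooses links, and pays for them. This
is an instance of \emph{hiring a team}: there is a set of agents, and the buyer
must hire one of certain \emph{feasible} subsets.

The buyer would like the auction to be \emph{truthful}, so that no owner gains by
misreporting a cost. Truthfulness can be expensive. If a path of $\ell$ free
edges competes with a single edge of cost $1$, the VCG mechanism buys the path
and pays $\ell$ for it. The \emph{frugality ratio} measures this effect by
comparing the payment of a mechanism with the price that would be paid in an
equilibrium of a first-price auction. Karlin, Kempe and Tamir~\cite{KKT} use the
cheapest such equilibrium, whose price is denoted by $\nu$. Elkind, Goldberg and
Goldberg~\cite{EGG} also consider the most expensive one, whose price is denoted
by $\mu$.

Chen, Elkind, Gravin and Petrov~\cite{CEGP} determined the best $\mu$-frugality
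ratio for $k$ paths. Their mechanism keeps the cheapest $k+1$ paths, records in a
\emph{dependency graph} the pairs of remaining edges that cannot both be dropped,
and scales the bids by eigenvectors of that graph. The answer is
$\alpha_{k+1}/k$, where $\alpha_{k+1}$ is the largest eigenvalue of the dependency
graph of any union of $k+1$ edge-disjoint $s$-$t$ paths. The purpose of this
paper is to prove their theorem more simply.

\subsection{Our Results}

Throughout, costs are nonnegative, and mechanisms are deterministic, pay each
winner at least its bid, and pay losers nothing.

\begin{theorem}\label{thm:main}
Let $k\ge1$, and let $G$ be a directed graph with at least $k+1$ edge-disjoint
$s$-$t$ paths. For the problem of buying $k$ such paths in $G$:
\begin{enumerate}
\item[(a)] The \pathmechanism\ of Section~\ref{sec:mech} is truthful. Its
$\mu$-frugality ratio is at most $\frac{\alpha_{k+1}}{k}$, and its
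$\nu$-frugality ratio is at most $\alpha_{k+1}\frac{k+1}{k}$.
\item[(b)] Both ratios are at least $\frac{\alpha_{k+1}}{k}$ for every truthful
mechanism.
\end{enumerate}
\end{theorem}

This is Theorems 5.1, 5.6 and 6.5 of~\cite{CEGP}, except that part~(b) is proved
there only for mechanisms with Lebesgue measurable payments.

\paragraph{Upper Bounds.}
Let $C(j)$ be the least cost of $j$ edge-disjoint $s$-$t$ paths. Part~(a) follows
from
\[
\mu=k\bigl(C(k+1)-C(k)\bigr),\qquad
\nu\ge\tfrac{k}{k+1}\,C(k+1),\qquad
\text{payment}\le\alpha_{k+1}\bigl(C(k+1)-C(k)\bigr).
\]
The proof in~\cite{CEGP} treats the two benchmarks separately. For $\mu$, it
raises costs one edge at a time, averages the flows that become tight, and uses
the convexity and piecewise linearity of the cost of fractional flows. For $\nu$,
it uses a structure theorem on equilibrium flows~\cite{GC} and a min-max path
length. We need neither argument. We read an optimal bid vector for $\mu$ off a
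shortest-path potential, and the bound on $\nu$ is then a corollary of the
formula for $\mu$. To bound the payment we use a single exchange in a vertex
cover, which avoids the analysis in~\cite{CEGP} of articulation points and of the
components and neighborhoods of the dependency graph.

\paragraph{Lower Bounds.}
The proof in~\cite{CEGP} integrates payment functions and applies Young's
inequality. We let dependent agents compete in pairs with integer bids. Each
contest is won by at least one of the two, and by truthfulness the number of
defeats suffered by a bid is at most the payment the mechanism makes when that
bid stands alone. Counting defeats gives the eigenvalue bound. The count works
for any set system, and it also removes measurability from the vertex cover lower
bound of~\cite{CEGP}.

\subsection{Related Work}

Frugality was introduced for path auctions by Archer and Tardos~\cite{AT}, and
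the benchmarks used here come from~\cite{KKT,EGG}. The mechanism and the three
bounds are due to Chen et al.~\cite{CEGP}. Independently, Kempe, Salek and
Moore~\cite{KSM} found the same mechanism for $k$ paths and showed that its
$\mu$-frugality ratio is within a factor of $2(k+1)$ of optimal. We are not aware
of a later simplification of the proof in~\cite{CEGP}.

Several of our steps have precedents. Potentials on a residual network are the
standard optimality certificate for minimum-cost flows~\cite{AMO}. The quantity
$k(C(k+1)-C(k))$ appears as a bound on equilibrium payments in the work of
Immorlica, Karger, Nikolova and Sami~\cite{IKNS}, and the inequality
$\mu\ge k(C(k+1)-C(k))$ is proved in~\cite{CEGP} by the longer route described
above. The observation that equilibrium bids, used as costs, leave no room for
higher bids occurs in~\cite[proof of Lemma~7]{EGG}. Viewing the pruned network as
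a vertex cover instance is the approach of~\cite{KSM} and is suggested
in~\cite[Section~4]{CEGP}, and our payment computation is the one given there for
vertex covers. Finally, pairwise contests with one bid per agent are used
in~\cite{KKT,KSM}, at the loss of a factor of $2$. Our count gives each agent many
bids, and is a discrete counterpart of the Young inequality argument by
which~\cite{CEGP} avoids that loss.

\section{Preliminaries}

A \emph{set system} $(\calE,\calF)$ consists of a set $\calE$ of $n$ agents and a
family $\calF$ of feasible subsets. A set $R\subseteq\calE$ is
\emph{monopoly-free} if $R\setminus\{e\}$ contains a feasible set for every agent
$e$. We always assume that $\calE$ is monopoly-free. Agent $e$ has a private cost
$c(e)\ge0$, and we write $c(X)=\sum_{e\in X}c(e)$, and likewise for other vectors.

A \emph{mechanism} $\calM$ maps nonnegative bids to a feasible set of winners and
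to payments. Winners receive at least their bids, and losers receive $0$. The
utility of a winner is its payment minus its cost, and that of a loser is $0$.
The mechanism is \emph{truthful} if bidding one's cost maximizes utility whatever
the others bid. We write $p_\calM(\vecc)$ for the total payment on bids $\vecc$.
We use the following standard fact (see, e.g.,~\cite{AT}). Suppose that a winner
who lowers its bid always remains a winner. Then paying each winner its
\emph{threshold}, the supremum of its winning bids, is truthful, provided the
thresholds are finite.

\begin{definition}[Benchmarks~\cite{KKT,EGG}]\label{def:bench}
Fix costs $\vecc$ and a cheapest feasible set $S$. A vector $\vecb$ is
\emph{admissible} if
\begin{enumerate}
\item[(i)] $b(e)\ge c(e)$ for $e\in S$, and $b(e)=c(e)$ for $e\notin S$;
\item[(ii)] $b(S)\le b(T)$ for every $T\in\calF$.
\end{enumerate}
It is an \emph{equilibrium} if, in addition,
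\begin{enumerate}
\item[(iii)] for every $e\in S$ there is a $T\in\calF$ with $e\notin T$ and
$b(T)=b(S)$.
\end{enumerate}
The minimum and maximum of $b(S)$ over all equilibria are $\nu(\vecc)$ and
$\mu(\vecc)$, respectively.
\end{definition}

Our arguments hold for every choice of $S$. Let $\vecb$ be admissible and let $R$
be monopoly-free. For $e\in S$, a feasible $T\subseteq R\setminus\{e\}$ gives
$b(e)\le b(S\setminus T)\le c(T\setminus S)\le c(R)$. So the admissible vectors
form a polytope, which contains $\vecc$. A point of it that maximizes $b(S)$
satisfies~(iii), as otherwise some bid could be raised. Thus \emph{$\mu(\vecc)$ is
the maximum of $b(S)$ over all admissible vectors}, and
\begin{equation}\label{eq:crude}
\nu(\vecc)\le\mu(\vecc)\le n\cdot c(R)\qquad\text{for every monopoly-free $R$.}
\end{equation}

\begin{definition}[Frugality Ratios]
The \emph{$\nu$-frugality ratio} $\phi^\nu_\calM$ of a truthful mechanism $\calM$
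is the least $\phi\ge0$ such that $p_\calM(\vecc)\le\phi\,\nu(\vecc)$ for all
$\vecc$, or $\infty$ if there is none. The \emph{$\mu$-frugality ratio}
$\phi^\mu_\calM$ is defined in the same way with $\mu$.
\end{definition}

Since $\nu\le\mu$, we have $\phi^\mu_\calM\le\phi^\nu_\calM$.

\section{Pruning-Lifting Mechanism}\label{sec:mech}

Let $R$ be monopoly-free. Its \emph{dependency graph} $\calH_R$ has vertex set
$R$, and two distinct agents are adjacent if every feasible subset of $R$ contains
at least one of them. Let $N(u)$ be the set of neighbors of $u$, and let
$\alpha(R)$ be the largest eigenvalue of the adjacency matrix. By the
Perron--Frobenius theorem, the largest eigenvalue of each connected component has
a positive eigenvector. Fix one for each component. Together they form a positive
vector $\vecw$, depending only on $R$, with
\begin{equation}\label{eq:perron}
\sum_{v\in N(u)}w(v)\le\alpha(R)\,w(u)\qquad\text{for all }u\in R.
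\end{equation}

In a \emph{$k$-path system} the agents are the edges of a directed graph $G$ with
distinct vertices $s$ and $t$, and a set is feasible if it contains $k$
edge-disjoint $s$-$t$ paths. By Menger's theorem, the system is monopoly-free
exactly when $G$ has $k+1$ such paths. Every union $R$ of $k+1$ edge-disjoint
$s$-$t$ paths is monopoly-free, and $\alpha_{k+1}$ denotes the maximum of
$\alpha(R)$ over these unions.

A \emph{$j$-flow} is a set of edges in which out-degree minus in-degree is $j$ at
$s$, $-j$ at $t$, and $0$ elsewhere. Equivalently, it is an edge-disjoint union of
$j$ paths from $s$ to $t$ and some directed cycles. Thus a set is feasible if and
only if it contains a $k$-flow. Let $C_\vecc(j)$ be the least cost of a $j$-flow
under $\vecc$.

Given bids $\vecb$, the \pathmechanism~\cite{CEGP} proceeds as follows.
\begin{itemize}
\item Pruning. Choose a $(k+1)$-flow $R$ minimizing $b(R)$.
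\item Lifting. Compute the vector $\vecw$ of $\calH_R$.
\item Winner selection. Choose a feasible $W\subseteq R$ minimizing
$\sum_{e\in W}b(e)/w(e)$.
\item Payment. Pay every winner its threshold.
\end{itemize}
Ties are broken by a fixed linear order on edge sets in which smaller sets come
first. Hence $R$ is acyclic, as the analysis in~\cite{CEGP} also requires:
deleting a cycle would give a smaller $(k+1)$-flow with no larger bid. In
particular, $R$ is a union of $k+1$ paths and $\alpha(R)\le\alpha_{k+1}$.

\begin{lemma}\label{lem:stable}
If a winner lowers its bid, then $R$ and $W$ do not change.
\end{lemma}
\begin{proof}
All sets containing this winner become cheaper by the same amount, and the other
sets are unaffected. So $R$ is chosen again, and $\vecw$ is the same. The same
argument, applied to the scaled bids, shows that $W$ is chosen again.
\end{proof}

The thresholds are finite by~\eqref{eq:threshold} below, so the mechanism is
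truthful.

\section{Multiple Paths Systems}\label{sec:paths}

The bounds in Theorem~\ref{thm:main}(a) rest on three lemmas, each valid for every
monopoly-free $k$-path system and every cost vector $\vecc$. Put
\[
D(\vecc)=C_\vecc(k+1)-C_\vecc(k).
\]

\begin{lemma}\label{lem:mu}
$\mu(\vecc)=k\,D(\vecc)$.
\end{lemma}

\begin{lemma}\label{lem:nu}
$\nu(\vecc)\ge\frac{k}{k+1}\,C_\vecc(k+1)$.
\end{lemma}

\begin{lemma}\label{lem:pay}
On bids $\vecc$, the \pathmechanism\ pays at most $\alpha_{k+1}D(\vecc)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
The payment is at most $\alpha_{k+1}D(\vecc)$. By Lemma~\ref{lem:mu} we have
$D(\vecc)=\frac1k\mu(\vecc)$, and by Lemma~\ref{lem:nu} we have
$D(\vecc)\le C_\vecc(k+1)\le\frac{k+1}{k}\nu(\vecc)$.
\end{proof}

\subsection{The Two Benchmarks}

\begin{proof}[Proof of Lemma~\ref{lem:mu}]
Write $C=C_\vecc$ and $D=D(\vecc)$, and let $S$ be the cheapest feasible set of
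Definition~\ref{def:bench}, so that $c(S)=C(k)$.

Let $\vecb$ be admissible, and let $R$ be a $(k+1)$-flow of cost $C(k+1)$. Among
$k+1$ edge-disjoint paths in $R$, the $k$ with the lowest bids form a feasible
set. Using~(ii) and then~(i),
\[
(k+1)\,b(S)\le k\,b(R)\le k\bigl(c(R)+b(S)-c(S)\bigr)=kD+k\,b(S).
\]
Hence $\mu(\vecc)\le kD$.

For the converse, take a $k$-flow $F\subseteq S$. Then $c(F)=C(k)$ and
$c(S\setminus F)=0$. Form a network with three kinds of arcs: each edge
$e\notin F$, with length $c(e)$; the reverse of each edge $e\in F$, with length
$-c(e)$; and an extra arc from $t$ to $s$, with length $-D$. Given a directed
cycle of length $\ell$ in this network, add its forward edges to $F$ and delete
its reversed edges from $F$. If the cycle avoids the extra arc, the result is a
$k$-flow of cost $C(k)+\ell$. Otherwise it is a $(k+1)$-flow of cost
$C(k)+\ell+D=C(k+1)+\ell$. In both cases $\ell\ge0$.

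We can therefore define $\pi(x)$ as the least length of a walk that ends at the
vertex $x$ and starts anywhere. Along any arc, $\pi$ increases by at most the
length of the arc. Put $d(e)=\pi(y)-\pi(x)$ for each edge $e=(x,y)$ of $G$, and
put $\lambda=\pi(t)-\pi(s)$. The three kinds of arcs give
\[
d(e)\le c(e)\ \text{ for }e\notin F,\qquad
d(e)\ge c(e)\ \text{ for }e\in F,\qquad
\lambda\ge D.
\]
Let $b(e)=\max\{c(e),d(e)\}$, which is $d(e)$ on $F$ and $c(e)$ elsewhere. Then~(i)
holds. The sum of $d$ over any $k$-flow telescopes to $k\lambda$, so
$b(S)=b(F)=k\lambda$. Every feasible $T$ contains a $k$-flow $F'$, so
$b(T)\ge b(F')\ge d(F')=k\lambda$, which is~(ii). Thus $\vecb$ is admissible, and
$\mu(\vecc)\ge k\lambda\ge kD$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:nu}]
Let $\vecb$ be an equilibrium for $\vecc$ and $S$, and regard $\vecb$ as a new cost
vector. By~(ii), $S$ is still a cheapest feasible set, so $C_\vecb(k)=b(S)$. The
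only vector admissible for $\vecb$ and $S$ is $\vecb$ itself. Indeed, if we raise
some bids in $S$, including that of $e$, then the set $T$ given by~(iii) for $e$
becomes strictly cheaper than $S$. Hence $\mu(\vecb)=b(S)$, and
Lemma~\ref{lem:mu} gives
\[
b(S)=k\bigl(C_\vecb(k+1)-b(S)\bigr)\ge k\bigl(C_\vecc(k+1)-b(S)\bigr).
\]
That is, $b(S)\ge\frac{k}{k+1}C_\vecc(k+1)$.
\end{proof}

\subsection{The Payment}

\begin{proof}[Proof of Lemma~\ref{lem:pay}]
Let $R$ and $W$ be the sets chosen on bids $\vecc$. By definition, every feasible
subset of $R$ is a vertex cover of $\calH_R$. We first show the converse, namely
that $R\setminus X$ is feasible for every nonempty independent set $X$ of
$\calH_R$ (for empty $X$ this is clear).

For distinct $e,f\in X$ there is a $k$-flow in $R\setminus\{e,f\}$. Its complement
in $R$ is an acyclic $1$-flow, that is, an $s$-$t$ path through $e$ and $f$. So if
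we list $X$ in a topological order of $R$, each edge is joined to the next by a
path in $R$. Every edge of $R$ lies on an $s$-$t$ path in $R$, so we can also join
$s$ to the first edge and the last edge to $t$. As $R$ is acyclic, the resulting
walk is a path $P\supseteq X$. Then $R\setminus P$ is a $k$-flow inside
$R\setminus X$.

Now suppose that $v\in W$ still wins after raising its bid to $y$. By
Lemma~\ref{lem:stable}, the mechanism then chooses the same $R$ and $W$. The set
$(W\setminus\{v\})\cup N(v)$ is a vertex cover of $\calH_R$, hence feasible, so its
scaled bid is at least that of $W$. This says that
\begin{equation}\label{eq:threshold}
y\le w(v)\sum_{u\in N(v)\setminus W}\frac{c(u)}{w(u)},
\end{equation}
and the threshold of $v$ obeys the same bound. Summing over $v\in W$ and
using~\eqref{eq:perron}, the total payment is at most
\[
\sum_{u\in R\setminus W}\frac{c(u)}{w(u)}\sum_{v\in N(u)}w(v)
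\le\alpha(R)\bigl(c(R)-c(W)\bigr)\le\alpha_{k+1}D(\vecc),
\]
because $c(R)=C_\vecc(k+1)$ and $c(W)\ge C_\vecc(k)$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

The next lemma holds in every set system. It takes the place of
\cite[Lemma~6.2]{CEGP}. For measurable mechanisms, that lemma finds bids on which
the payment is at least $\alpha(R)$ times the only nonzero bid in $R$. Ours gives
every factor below $\alpha(R)$, which is equally good for frugality ratios.

\begin{lemma}\label{lem:count}
Let $R$ be a nonempty monopoly-free set, and let $\calM$ be a truthful mechanism
with $\phi^\mu_\calM<\infty$. Suppose that $p_\calM(\vecc)\le\beta\,c(u)$ whenever
$u$ is the only agent of $R$ with nonzero cost. Then $\beta\ge\alpha(R)$.
\end{lemma}
\begin{proof}
Fix an integer $m_u\ge0$ for each $u\in R$, and let every agent outside $R$ bid a
fixed amount $K>\phi^\mu_\calM\, n\sum_u m_u$. As long as each $u\in R$ bids at
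most $m_u$, the total payment is less than $K$ by~\eqref{eq:crude}. So the winners
form a feasible subset of $R$, and include an endpoint of every edge of $\calH_R$.

For each edge $uv$ of $\calH_R$ and all integers $1\le i\le m_u$ and
$1\le j\le m_v$, hold a \emph{contest}: run $\calM$ with $u$ bidding $i$, $v$
bidding $j$, and the rest of $R$ bidding $0$. Say that $(v,j)$ \emph{defeats}
$(u,i)$ if $v$ is a winner, and that $(u,i)$ defeats $(v,j)$ if $u$ is a winner.
Every contest produces at least one defeat.

Fix $(u,i)$, and let $\vecc$ be the vector in which $u$ bids $i$ and the rest of
$R$ bids $0$. If $(v,j)$ defeats $(u,i)$, then at costs $\vecc$ the agent $v$, whose
cost is $0$, could earn at least $j$ by bidding $j$. By truthfulness, $v$ is paid
at least $j$ on $\vecc$. So the number of $j$ for which $(v,j)$ defeats $(u,i)$ is
at most the payment to $v$ on $\vecc$. Summing over $v$, we see that $(u,i)$ suffers
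at most $p_\calM(\vecc)\le\beta i$ defeats. Comparing contests with defeats,
\begin{equation}\label{eq:count}
\sum_{uv\in E(\calH_R)}m_um_v\;\le\;\sum_{u\in R}\sum_{i=1}^{m_u}\beta i
\;=\;\frac\beta2\sum_{u\in R}m_u(m_u+1).
\end{equation}
Let $\vecz$ be a nonnegative unit eigenvector for the eigenvalue $\alpha(R)$ of the
adjacency matrix $A$ of $\calH_R$. Put $m_u=\lfloor Lz_u\rfloor$
in~\eqref{eq:count}, divide by $L^2/2$, and let $L\to\infty$. We get
$\alpha(R)=\vecz^{T}A\vecz\le\beta$.
\end{proof}

\subsection{Multiple Path Systems}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
As $\phi^\nu_\calM\ge\phi^\mu_\calM$, it is enough to bound $\phi^\mu_\calM$, which
we may assume to be finite. Let $R$ be a union of $k+1$ edge-disjoint $s$-$t$ paths
with $\alpha(R)=\alpha_{k+1}$. By Lemma~\ref{lem:mu}, we have
$\mu(\vecc)\le k\,C_\vecc(k+1)\le k\,c(R)$ for all $\vecc$. So
Lemma~\ref{lem:count} applies with $\beta=k\phi^\mu_\calM$, and gives
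$k\phi^\mu_\calM\ge\alpha_{k+1}$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\subsection{Vertex Cover Systems}

As a further application, let the agents be the vertices of a simple graph
$G=(V,E)$ without isolated vertices, and let the feasible sets be its vertex
covers. Then $\calH_V=G$. Write $\alpha=\alpha(V)$, and let $\rho$ be the least
integer such that every vertex lies in a maximal clique of size at most $\rho$.

\begin{coro}
Every truthful vertex cover mechanism on $G$ has $\nu$-frugality ratio at least
$\alpha/(\rho-1)$.
\end{coro}
\begin{proof}
We use the equilibrium constructed in~\cite{CEGP}. Let $u$ have cost $x>0$ and all
other vertices cost $0$, and let $Q\ni u$ be a maximal clique with $|Q|\le\rho$. A
cheapest cover $S$ omits $u$, and so contains $Q\setminus\{u\}$. Let $\vecb$ equal
$x$ on $Q$ and $0$ elsewhere. Then~(i) holds and $b(S)=(|Q|-1)x$. Every cover omits
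at most one vertex of $Q$, which gives~(ii). For~(iii), take $T=V\setminus\{e\}$ if
$e\in Q$, and otherwise $T=V\setminus\{e,q\}$, where $q\in Q$ is not adjacent to
$e$. Hence $\nu(\vecc)\le(\rho-1)x$. If $\phi^\nu_\calM$ is finite, then so is
$\phi^\mu_\calM$, and Lemma~\ref{lem:count} applies with $R=V$ and
$\beta=(\rho-1)\phi^\nu_\calM$.
\end{proof}

When $\rho=2$, for instance when $G$ is triangle-free, this matches the upper bound
$\alpha$ of \cite[Theorem~4.1]{CEGP}. That bound already has a short proof, which
we do not repeat.

\section{Conclusions and Open Problems}

The analysis of $k$-path auctions is governed by one number, the marginal cost
$C(k+1)-C(k)$ of an additional path. The buyer-pessimal benchmark is exactly $k$
times this number, and the pruning-lifting mechanism pays at most $\alpha_{k+1}$
times it. A finite count shows that no deterministic truthful mechanism has a
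better $\mu$-frugality ratio.

For the buyer-optimal benchmark, our bounds leave the same gap of a factor of
$k+1$ as those of~\cite{CEGP}. Lemma~\ref{lem:nu} shows that every equilibrium
costs at least $\frac{k}{k+1}C(k+1)$. It would be interesting to know whether
another truthful pruning rule can narrow the gap.

\end{document}
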